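# Variational Autoencoders Can Get Stuck Between Diagonal and Full Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolínek, Zietlow and Martius showed that a diagonal posterior drives the decoder of a Variational Autoencoder (VAE) towards orthogonal columns, and that no spurious local minimum obstructs this process. A full posterior covariance has no such minimum either. We ask what happens in between, when the covariance or the precision follows a sparsity pattern. All patterns have the same optimal loss, but their landscapes differ. Banded, block-diagonal and arrow-shaped patterns have no spurious local minima, even with a low-rank term added, and trees have no spurious valleys. In contrast, spurious valleys occur for a pattern with ten latent variables, for all large three-dimensional grids, and for a chordal pattern. For one fixed pattern they can lie arbitrarily far above the optimum. We also give a necessary and sufficient condition for their absence. The results hold for the local problem of Rolínek et al. and for the exact linear β-VAE.

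## 1 Introduction

The encoder of a VAE [1, 2] usually has a diagonal covariance. Rolínek, Zietlow and Martius [3] traced the alignment of the latent space to this choice. They optimize the local rotation of the decoder together with the posterior variances and prove two statements: every local minimum is global, and every global minimum has orthogonal decoder columns. Their control experiment uses a full covariance, which removes the preference for a rotation.

Many posteriors in use lie between these two models. Examples are a diagonal plus a low-rank term [2], a block-tridiagonal precision [4], and a sparse Cholesky factor [5]. Each contains the diagonal family, so it cannot worsen the optimum. We ask whether the optimum can still be reached by descent.

The answer depends on the pattern. We reduce the question to the way eigenvalues move within a space of sparse matrices. We then show that the standard structured families are safe, and construct patterns that are not. The latter remain unsafe when the encoder mean and the decoder are trained along with the covariance.

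## 2 Background

### 2.1 Structured posteriors

A *pattern* is a graph $G$ on the latent coordinates $1,\dots,d$. Let $S_G$ be the space of symmetric matrices $M$ with $M_{ij}=0$ for all distinct non-adjacent $i,j$. Entries on edges may also vanish. The encoder covariance is
$$\Sigma=M^{\kappa},\qquad M\in S_G,\quad M\succ0,$$
where $\kappa=1$ gives a sparse covariance and $\kappa=-1$ a sparse precision. Matrix norms and inner products are the Frobenius ones.

### 2.2 Two losses

**The local loss.** Let $J_i$ be the decoder Jacobian at sample $i$, and write $J_i^\top J_i=V_i\Gamma_iV_i^\top$ with $\Gamma_i\succ0$ diagonal and fixed. With structured covariances, the problem of [3] reads
$$\min_{V_i\in O(d),\ \Sigma_i}\ \sum_i\log\operatorname{tr}(V_i\Gamma_iV_i^\top\Sigma_i)\quad\text{s.t.}\quad\sum_i\log\det\Sigma_i=\text{const}.\tag{1}$$
We study it through
$$L_1(V,M)=\operatorname{tr}(V\Gamma V^\top\Sigma)-\log\det\Sigma .$$
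To compare the two, write $\Sigma=t\bar\Sigma$ with $\det\bar\Sigma=1$, and put $T=\operatorname{tr}(V\Gamma V^\top\bar\Sigma)$. The objective of (1) equals $\sum_i\log T_i$ up to a constant. The loss $L_1=tT-d\log t$ is convex in $t$, with minimum $d\log T$ up to a constant. So the two landscapes correspond sample by sample.

**The linear β-VAE.** Take centered data in $\mathbb R^n$ with covariance $C\succ0$, encoder mean $Ux$ and decoder $Wz$. The weight $\beta$ can be absorbed by rescaling the data. Up to constants, the exact loss is then
$$L_2(W,U,M)=\|(I-WU)C^{1/2}\|^2+\|UC^{1/2}\|^2+\operatorname{tr}\big((I+W^\top W)\Sigma\big)-\log\det\Sigma .$$

**Common form.** Let $\theta$ stand for $V$ or $(W,U)$, and let $B$ stand for $V\Gamma V^\top$ or $I+W^\top W$. Both losses have the form
$$L(\theta,M)=R(\theta)+\operatorname{tr}(B\Sigma)-\log\det\Sigma .\tag{2}$$
A rotation $Q\in O(d)$ acts by $Q\theta=QV$ or $Q\theta=(WQ^\top,QU)$. It preserves $R$ and sends $B$ to $QBQ^\top$. Hence
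$$L(Q\theta,QMQ^\top)=L(\theta,M).\tag{3}$$
By *data* we mean $\Gamma$ or $C$. Every theorem below holds for both losses and both values of $\kappa$. Counterexamples for $L_2$ use $n=d$.

### 2.3 Valleys

Following the terminology of [6], a *valley* is a connected component of a set $\{L<c\}$. It is *spurious* if it contains no global minimizer. A valley is open and no descent path leaves it. A spurious valley therefore defeats gradient flow from an open set of initializations.

Both losses have compact sublevel sets (for $L_2$, see (5)), so every valley contains a local minimum. We call $G$ *safe* if no data produce a spurious valley.

### 2.4 Related work

The closest results concern the two extreme patterns. Besides [3], Dai et al. [7] and Lucas et al. [8] relate the landscape of linear VAEs with full or diagonal covariance to probabilistic PCA [9]. Reizinger et al. [10] derive the orthogonality penalty for nonlinear decoders in the small-noise limit. We know of no earlier landscape analysis for the intermediate patterns.

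Sparse matrices with a fixed spectrum have their own literature. Ayzenberg and Buchstaber study staircase and arrow patterns [11]. Ayzenberg and Sorokin [12] show that only staircase patterns admit a Morse–Smale diagonalizing flow. Their obstruction already applies to the star with three leaves, which is safe, so the two classifications differ.

We borrow three ideas.

- Our first-order condition is a relative of the Strong Spectral Property [13].
- Our second-order test adapts prestress stability from rigidity theory [14].
- For trees we use the recursive reconstruction of a matrix from spectral data [15].

## 3 Results

### 3.1 Reformulating the loss

For fixed $\theta$, the best unrestricted covariance in (2) is $B^{-1}$. By (3) it can be made diagonal. Thus the optimal value $L^*$ does not depend on $G$, and every global minimizer has $\Sigma=B^{-1}$. For a sparse precision, this says that decoder columns of non-adjacent coordinates are orthogonal. The second statement of [3] therefore extends directly, and only the first is in question.

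Once $\theta$ is optimized, the loss depends only on the spectrum of $M$.

**Proposition 1.** *Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of the data and $s_1\le\dots\le s_d$ those of $\Sigma$. For $L_1$ put $p=1$. For $L_2$ put $p=1/2$, and assume $n=d$ and $s_d<1<\gamma_d$. Then*
$$\min_\theta L(\theta,M)-L^*=\Psi_\gamma(M):=\sum_{i=1}^d\left(\frac{(\gamma_is_i)^p-1}{p}-\log(\gamma_is_i)\right).\tag{4}$$
*Each summand is nonnegative and vanishes only at $\gamma_is_i=1$.*

Write $\lambda(M)$ for the ordered spectrum of $M$. An *isospectral component* is a connected component $K$ of a set $\{M\in S_G:\lambda(M)=\lambda_0\}$. Call $K$ *persistent* if every neighborhood of $K$ in $S_G$ realizes all ordered spectra sufficiently close to $\lambda_0$.

**Theorem 1 (Criterion).** *A pattern is safe if and only if all its isospectral components are persistent. An unsafe pattern has spurious valleys for a nonempty open set of data.*

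In particular, safety depends neither on the loss nor on $\kappa$. An unsafe pattern also fails for data with distinct eigenvalues, so the failure is not the degenerate case discussed in [3].

### 3.2 Safe patterns

A graph is a *staircase* if its vertices can be ordered so that $i<j<k$ and $i\sim k$ imply $i\sim j\sim k$. A *hub* is a vertex adjacent to all others. Staircases with hubs include the diagonal, full, banded, block-diagonal, block-tridiagonal and arrow patterns.

**Theorem 2.**

*(a) Let $G$ be a staircase with any number of hubs added. Parametrize $M=S+FF^\top\succ0$ by $S\in S_G$ and $F\in\mathbb R^{d\times r}$, where $r\ge0$. For all data, every local minimum in $(\theta,S,F)$ is global.*

*(b) Every forest is safe.*

The empty graph with $r=0$ recovers the main theorem of [3]. For $L_2$, part (a) also covers collapsed latent variables.

### 3.3 The main result

> **Giving the posterior more freedom can create valleys from which the optimum cannot be reached.**

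An *equal subdivision* of a graph replaces all edges by paths of one common length, which may be one.

**Theorem 3 (Main result).**

*(a) Suppose $G$ contains an induced equal subdivision of the Petersen graph, and every other vertex has at most two neighbors in it. Then $G$ is unsafe. This includes the Petersen graph itself and the grid $\{1,\dots,m\}^3$ for all large $m$.*

*(b) There is an unsafe chordal pattern on 50 vertices.*

*(c) Let $G$ be the incidence graph of a projective plane of sufficiently large order. For every $D>0$, a nonempty open set of data has a valley on which $L\ge L^*+D$.*

Three remarks explain the scope.

- A subdivided Petersen graph has maximum degree three and is a tree plus six edges. So the guarantee for forests is lost after a bounded number of additions.
- Staircases and forests are both chordal, but by (b) chordality is not enough. For a chordal pattern, sparse Cholesky factors parametrize the positive definite part of $S_G$ homeomorphically. That parametrization therefore has the same valleys.
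- In (c), the pattern stays fixed as $D$ grows. For a single sample in (1), the stochastic reconstruction loss in the valley is at least $e^{D/d}$ times the optimum, at the same KL cost.

## 4 Proof outline

### 4.1 Why descent can stop

The adjacency matrix $A$ of the Petersen graph has eigenvalues $3,1,-2$ with multiplicities $1,5,4$. Every matrix $aI+bA$ has corresponding eigenvalues $m_1,m_2,m_3$ with
$$3m_1-5m_2+2m_3=0 .$$
We will see that every other direction in $S_G$ splits a multiple eigenvalue at first order.

Now choose data that ask for the same multiplicities but violate this relation slightly. No nearby matrix has the requested spectrum. Moving further away splits the multiple eigenvalues and raises (4). A diagonal matrix would fit exactly, but it lies behind this barrier. The barrier is a strict inequality, so it survives perturbations of the data.

In the other examples, some directions preserve the spectrum at first order. We show that they raise the loss at second order.

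### 4.2 Why it does not stop for safe patterns

At a local minimum, the gradient in $M$ vanishes on the pattern. It also turns out to be a polynomial in $M$. For a staircase, a nilpotency argument shows that such a matrix is zero.

For a forest, we move $M$ at constant spectrum until an edge entry vanishes, and repeat. This ends at a diagonal matrix, whose eigenvalues can be adjusted freely.

## 5 Discussion

The benign landscape found in [3] survives bands, blocks, hubs and low-rank corrections, but it does not survive an arbitrary enlargement of the posterior family. The failure is one of optimization alone, since all the families have the same optimal loss.

Several questions remain open. We do not know whether planar grids are safe, or whether Theorem 1 has a combinatorial form. For forests we exclude spurious valleys, but not non-strict local minima that can be left along a path of constant loss. Nonlinear decoders are covered only through the local model (1).

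# Supplementary Material

## A Proofs

### A.1 Technical lemmas

Completing the square in $U$ gives
$$L_2=h(W)+\|B^{1/2}(U-B^{-1}W^\top)C^{1/2}\|^2+\big[\operatorname{tr}(B\Sigma)-\log\det(B\Sigma)\big],\tag{5}$$
where $h(W)=\log\det(I+WW^\top)+\operatorname{tr}\big((I+WW^\top)^{-1}C\big)$. The bracket is at least $d$, with equality exactly at $\Sigma=B^{-1}$.

*Proof of Proposition 1.* For symmetric matrices with given spectra, the trace of the product is smallest when they commute with oppositely ordered eigenvalues. Hence $\min_VL_1=\sum_i(\gamma_is_i-\log s_i)$.

For $L_2$, let $b_1\ge\dots\ge b_d\ge1$ be the eigenvalues of $B$. Minimizing over $U$ and the singular vectors of $W$ leaves
$$\sum_i(\gamma_i/b_i+b_is_i-\log s_i)\ \ge\ \sum_i(2\sqrt{\gamma_is_i}-\log s_i).$$
The bound holds for every $\Sigma$. Under our assumption it is attained at $b_i=\sqrt{\gamma_i/s_i}$. In both cases, minimizing over $s$ gives $L^*=\sum_i(1/p+\log\gamma_i)$. ∎

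**Lemma 1.** *If $\theta$ is a local minimum of $L(\cdot,M)$ and $\Sigma=B^{-1}$, then $L(\theta,M)=L^*$.*

*Proof.* For $L_1$ this is immediate. For $L_2$ we follow the analysis of $h$ in [9], keeping $U=B^{-1}W^\top$ throughout.

The bracket in (5) is minimal, so $W$ is critical for $h$. This means $C(I+WW^\top)^{-1}W=W$. Each left singular vector $u_i$ with singular value $w_i>0$ is thus an eigenvector of $C$ with eigenvalue $c_i=1+w_i^2$, and
$$h(W)=\operatorname{tr}C-\sum_i(c_i-1-\log c_i).$$
The global minimizer of $h$ is also critical. Hence, if $W$ is not optimal, there is a unit eigenvector $u\perp\operatorname{range}W$ with eigenvalue $c>1$ such that $c>c_i$ for some $i$ or $\operatorname{rank}W<d$.

In the first case, turning $u_i$ towards $u$ lowers $h$ and fixes $B$. In the second, replace $W$ by $W+tuv^\top$ for a unit $v\in\ker W$. Then $h$ changes by $(1-c)t^2+O(t^4)$ and the bracket by $O(t^4)$. Both cases contradict local minimality. ∎

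Next, let $M_0\in S_G$ have distinct eigenvalues $m_c$ with spectral projections $P_c$. Write $H_{cc'}=P_cHP_{c'}$. Given analytic functions $f_c$ near $m_c$, define $\Phi(M)$ for $M$ near $M_0$ by applying $f_c$ to the eigenvalues near $m_c$ and summing. Put $x_c=f_c'(m_c)$ and $X=\sum_cx_cP_c$. The Daleckii–Krein formula [16] gives
$$\Phi(M_0+H)=\Phi(M_0)+\langle X,H\rangle+\tfrac12\sum_cf_c''(m_c)\|H_{cc}\|^2+Q_X(H)+O(\|H\|^3),\tag{6}$$
$$Q_X(H)=\sum_{c<c'}\frac{x_c-x_{c'}}{m_c-m_{c'}}\|H_{cc'}\|^2 .$$
A *stress* is a matrix $X=\sum_cx_cP_c$ orthogonal to $S_G$. A *flex* is a matrix $H\in S_G$ with $H_{cc}=0$ for all $c$.

**Lemma 2.** *If a nonzero stress $X$ has $Q_X(H)>0$ for every nonzero flex $H$, then $\{M_0\}$ is a non-persistent isospectral component.*

*Proof.* Take $f_c(t)=x_c(t-m_c)+\rho(t-m_c)^2$. By compactness of the unit sphere, the quadratic part of (6) is positive definite on $S_G$ for large $\rho$. So $\Phi>0$ on a punctured neighborhood of $M_0$ in $S_G$, while $\Phi(M_0)=0$. As $\Phi$ depends only on the spectrum, $M_0$ is isolated in its isospectral set.

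Consider the spectrum with values $m_c-\delta x_c$ and the same multiplicities. It gives $\Phi=(\rho\delta^2-\delta)\|X\|^2<0$ for small $\delta>0$, so it is not realized in that neighborhood. ∎

### A.2 Proof of Theorem 1

An isospectral set is compact and real algebraic. It therefore has finitely many components, each path-connected.

**A non-persistent component gives a valley.** Let $K$ be such a component, with spectrum $\lambda_0$. After a map $M\mapsto aM+bI$ with $a>0$, we may assume $0\prec\Sigma\prec I$ on $K$. Choose a bounded open $\mathcal U\supset K$ in $S_G$ so small that:

- $0\prec\Sigma\prec I$ on $\bar{\mathcal U}$;
- $\bar{\mathcal U}$ meets the isospectral set only in $K$;
- $\lambda(\bar{\mathcal U})$ omits ordered spectra arbitrarily close to $\lambda_0$.

Let $\gamma^0$ consist of the reciprocal eigenvalues of $\Sigma$ on $K$. Then $\Psi_{\gamma^0}$ vanishes on $K$ and is positive on $\partial\mathcal U$. For some $c$ and all $\gamma$ near $\gamma^0$,
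$$\max_K\Psi_\gamma<c<\min_{\partial\mathcal U}\Psi_\gamma .$$
Since $\lambda(\bar{\mathcal U})$ is closed, a nonempty open set of these $\gamma$ has $\Psi_\gamma>0$ on all of $\bar{\mathcal U}$. Take $M\in K$ with its best $\theta$. By Proposition 1, the component of $\{L<L^*+c\}$ through $(\theta,M)$ cannot reach $\partial\mathcal U$. It is therefore a spurious valley.

**Persistence excludes spurious valleys.** Let $(\theta,M)$ minimize $L$ over a valley $\Omega$, and let $K$ be the isospectral component of $M$. By Lemma 1 it suffices to prove $\Sigma=B^{-1}$.

Otherwise there are symmetric $M_j\to M$, not necessarily in $S_G$, with $L(\theta,M_j)<L(\theta,M)$. Persistence gives $M_j'\in S_G$ with the same spectra and $\operatorname{dist}(M_j',K)\to0$. Diagonalize
$$M_j=O_j\Lambda_jO_j^\top,\qquad M_j'=O_j'\Lambda_jO_j'^\top,$$
and pass to a subsequence with limits $O,O',\Lambda$. Then $O'\Lambda O'^\top\in K$.

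The map $Q\mapsto Q\Lambda Q^\top$ is a fiber bundle over its image. So a path in $K$ from $M$ to $O'\Lambda O'^\top$ lifts to a path $O(t)$ starting at $O$. The endpoint of the lift differs from $O'$ by an orthogonal matrix that is block diagonal along the eigenspaces of $\Lambda$. Flipping the same columns in all $O_j'$, we may assume that each block has determinant one. The lift can then be extended to end at $O'$.

By (3), the path $\big(O(t)O^\top\theta,\ O(t)\Lambda O(t)^\top\big)$ has constant loss, so it stays in $\Omega$. Its endpoint is the limit of the points $(O_j'O_j^\top\theta,M_j')$, which have smaller loss. Since $\Omega$ is open, this is a contradiction. ∎

### A.3 Proof of Theorem 2

**Part (a).** At a local minimum, let $X$ be the gradient of $L$ in $M$. It equals $B-M^{-1}$ for $\kappa=1$ and $M^{-1}-M^{-1}BM^{-1}$ for $\kappa=-1$. Stationarity in $S$ and $F$ gives $X\perp S_G$ and $XF=0$. Stationarity under rotations of $\theta$ gives $BM=MB$, and hence $XM=MX$.

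We first show that $X$ is a polynomial in $M$. Let $E$ be an eigenspace of $M$, and let $Q$ be a small rotation of $E$ that fixes $E^\perp$. The point $(Q\theta,S,F)$ has the same loss, so it is also a local minimum. Its gradient $QXQ^\top$ must have zero diagonal.

Choose a coordinate vector whose projection $v$ onto $E$ is nonzero. Then $(Q^\top v)^\top X(Q^\top v)$ does not depend on $Q$. A quadratic form that is constant on an open part of a sphere is a multiple of the squared norm. So $X$ is scalar on $E$. Consequently $X=g(M)$ for a polynomial $g$.

Let $S'$ be $S$ with the hub rows and columns set to zero. The matrix $XM=XS$ is symmetric, and its hub rows vanish because those of $X$ do. Hence $XM=XS'=S'X$. By induction on powers,
$$X^2=Xg(M)=Xg(S').$$

Let $X_+$ be the strictly upper triangular part of $X$ in the staircase order. If $k<j\le i$ and $S'_{ik}\ne0$, then $k\sim j$ and so $X_{kj}=0$. Thus $S'X_+$ is strictly upper triangular, and likewise $X_+S'$. Since
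$$0=[S',X]=[S',X_+]-[S',X_+]^\top,$$
we get $[S',X_+]=0$. Therefore $X_+g(S')$ is nilpotent, and
$$\|X\|^2=2\operatorname{tr}\big(X_+g(S')\big)=0 .$$
So $\Sigma=B^{-1}$, and Lemma 1 applies. ∎

**Part (b).** An isospectral component $K$ that contains a diagonal matrix is persistent. By induction on the number of edges, it suffices to find a matrix in $K$ that vanishes on some edge. Suppose there is none.

Choose a tree of $G$ with at least one edge, root it at a leaf $o$, and order its edges by nondecreasing depth. Let $M\in K$ minimize the list of squared entries on these edges lexicographically.

For a vertex $v$, let $M_v$ be the principal submatrix on $v$ and its descendants. Let $\nu_v$ be its spectral measure at $v$, and $m_v(z)=\int(z-t)^{-1}d\nu_v(t)$. Schur complements give
$$\frac1{m_v(z)}=z-M_{vv}-\sum_{u\text{ child of }v}M_{vu}^2m_u(z),\qquad\det(z-M_o)=\prod_v\frac1{m_v(z)}.\tag{7}$$
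Call $v$ *full* if $\nu_v$ has as many atoms as $M_v$ has rows. By (7), $\nu_v$ has one more atom than $\sum_uM_{vu}^2\nu_u$. So $v$ is full exactly when its children are full and their measures have disjoint supports.

If $v$ is full, every small continuous motion of the atoms and weights of $\nu_v$ is realized by a continuous motion of $M_v$ within the pattern. Indeed, the constant term, poles and residues of $1/m_v$ move continuously. Assign each pole to the child that owned it initially. This determines $M_{vv}$ and each $M_{vu}^2\nu_u$, and we recurse.

*Case 1: $o$ is full.* Moving mass between two atoms of $\nu_o$ preserves the spectrum. The first squared edge entry is the variance of $\nu_o$. This is strictly concave along the motion, so it can be decreased.

*Case 2: $o$ is not full.* Take a non-full $v$ whose children are all full. Two children $u,u'$ share an atom, where the edge $vu$ precedes $vu'$. Move a little mass at this atom from $M_{vu}^2\nu_u$ to $M_{vu'}^2\nu_{u'}$. This preserves $m_v$ and the spectra of $M_u$ and $M_{u'}$. By (7) it preserves the spectrum of $M$. It decreases $M_{vu}^2$ and changes no earlier edge.

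Both cases contradict the choice of $M$. Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 3(a)

**Proof strategy.** We apply Lemma 2 to a matrix that has all the symmetries of the subdivided graph. We determine its flexes, construct a stress, and then attach the remaining vertices.

The vertices of the Petersen graph are the pairs from $\{1,\dots,5\}$, and disjoint pairs are adjacent. Let $\Pi_\alpha$ be the projection onto the $\alpha$-eigenspace of its adjacency matrix $A$. Then
$$6\Pi_1=4I+2A-\mathbf 1\mathbf 1^\top,\qquad15\Pi_{-2}=5I-5A+\mathbf 1\mathbf 1^\top .$$

**Lemma 3.**

*(i) If $H$ has the Petersen pattern and $\Pi_1H\Pi_1=\Pi_{-2}H\Pi_{-2}=0$, then $H=0$.*

*(ii) The principal submatrix of $\Pi_1$ on the endpoints of any two edges is positive definite.*

*Proof.* (i) Each edge $e_1=uv$ lies in an induced matching $e_1,e_2,e_3$, formed by the three splittings of a four-element set. The differences of the indicator vectors of these edges have eigenvalue $1$. Hence
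$$0=(\mathbf 1_{e_1}-\mathbf 1_{e_2})^\top H(\mathbf 1_{e_1}-\mathbf 1_{e_3})=H_{uu}+H_{vv}+2H_{uv}.$$
So $H=D-\frac12(DA+AD)$ with $D=\operatorname{diag}(a)$ for some vector $a$. The second hypothesis becomes $\Pi_{-2}D\Pi_{-2}=0$. With $\circ$ denoting the entrywise product,
$$225\,\|\Pi_{-2}D\Pi_{-2}\|^2=225\,a^\top(\Pi_{-2}\circ\Pi_{-2})a=a^\top(35I+15A+\mathbf 1\mathbf 1^\top)a\ge5|a|^2 .$$

(ii) The matrix $6\Pi_1$ has diagonal $3$ and other entries $\pm1$. On at most three vertices it is strictly diagonally dominant. On four, a null vector $y$ must have entries of equal modulus with $y_iy_j(\Pi_1)_{ij}<0$ for $i\ne j$. The three off-diagonal entries of every triple would then have negative product.

However, the girth is five, so some endpoint of the second edge is adjacent to neither endpoint of the first. That triple has positive product. ∎

**Coordinates.** First let $G$ be the subdivision itself, with $\ell\ge0$ interior vertices per path. Consider matrices that are positive on all edges. Let $a_v$ be the diagonal entry at a branch vertex $v$.

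For the path replacing $e=uv$, let $b_e$ be the product of its edge entries. Let its interior block have eigenvalues $\mu_{e,1}>\dots>\mu_{e,\ell}$ and characteristic polynomial $\phi_e$. In an eigenbasis of this block, the $k$-th mode is coupled to $u$ and $v$ by two numbers. By the cofactor formula for the resolvent, their product is $b_e/\phi_e'(\mu_{e,k})$. Write their squares as
$$r_{e,k}\exp\omega_k(u,v)\quad\text{and}\quad r_{e,k}\exp\omega_k(v,u),$$
where $r_{e,k}=b_e/|\phi_e'(\mu_{e,k})|$ and $\omega_k$ is antisymmetric.

A tridiagonal matrix with positive off-diagonal entries corresponds diffeomorphically to its simple spectrum together with the positive spectral weights at its first vertex [17]. Hence $(a_v,b_e,\mu_{e,k},\omega_k)$ are smooth coordinates.

When all paths have the same polynomial $\phi$, with roots $\mu_k$, the Schur complement of $z-M$ on the branch vertices is $T(z)/\phi(z)$. Here $T$ has the Petersen pattern, with $T_{uv}=-b_{uv}$ and
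$$T_{vv}(z)=\phi(z)\Big(z-a_v-\sum_k\sum_{u\sim v}\frac{r_{uv,k}\exp\omega_k(v,u)}{z-\mu_k}\Big).\tag{8}$$
There are 15 paths and 10 branch vertices, so
$$\det(z-M)=\phi(z)^5\det T(z).\tag{9}$$

**The base point.** The matrices invariant under the automorphism group have $\omega=0$ and common values $a,b,\mu_k$. They form a family of dimension $\ell+2$. For them $T=\Delta I-bA$, with $\Delta$ monic of degree $\ell+1$, and
$$\det T=(\Delta-3b)(\Delta-b)^5(\Delta+2b)^4,\qquad\Delta(\mu_k)=(-1)^k\,3b.\tag{10}$$
By the alternating signs, $\Delta-b$ and $\Delta+2b$ each have $\ell+1$ simple roots, all different from the $\mu_k$. The largest root $m_*$ of $\Delta-3b$ exceeds all other eigenvalues, and it is simple by the Perron–Frobenius theorem.

Each $\Delta'(\mu_k)$ is a nonconstant affine function of $a$. We fix an invariant $M_0$ for which all of them are nonzero.

**The flexes.** Let $H$ be a flex, and use dots for derivatives along $H$. Passing to the moving eigenbases of the paths changes $H$ by a commutator with $M_0$. This does not affect the blocks $H_{cc}$.

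Each hexagon of the Petersen graph supports an eigenvector with eigenvalue $\mu_k$. It has entries $\pm1$ on the $k$-th modes of its six paths, with signs chosen to cancel at the branch vertices. The signs close up because six is even.

Any two edges $e,e'$ with a common endpoint are the only common edges of two hexagons. By symmetry it is enough to check this for the hexagons of non-neighbors of $\{1,2\}$ and of $\{1,3\}$. Pairing the two eigenvectors through $H$ gives $\dot\mu_{e,k}+\dot\mu_{e',k}=0$. Three edges meet at each vertex, so $\dot\mu=0$.

Now let $m$ be a root of $\Delta-\alpha b$, with $\alpha\in\{1,-2\}$. The eigenvectors for $m$ are the extensions of vectors $y\in\operatorname{range}\Pi_\alpha$ to the paths. Differentiating the Schur complement shows that the quadratic form of $H$ on them is $-y^\top\dot T(m)y/\phi(m)$.

Thus $\Pi_\alpha\dot T(z)\Pi_\alpha$ vanishes at $\ell+1$ points. Its degree is at most $\ell$, so it vanishes identically. Lemma 3(i) gives $\dot T\equiv0$. Altogether,
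$$\dot\mu=0,\qquad\dot b=0,\qquad\dot a=0,\qquad\sum_{u\sim v}\dot\omega_k(v,u)=0.\tag{11}$$

**The stress.** Along an invariant direction, (10) gives
$$\dot\mu_k=\frac{(-1)^k3\dot b-\dot\Delta(\mu_k)}{\Delta'(\mu_k)}.\tag{12}$$
So $(\dot\Delta,\dot b)$ determines $\dot\mu$, and then $\dot a$ through the coefficient of $z^\ell$. By dimension, invariant directions correspond bijectively to pairs $(\dot\Delta,\dot b)$ with $\deg\dot\Delta\le\ell$.

If the roots of $\Delta+2b$ and the root $m_*$ are all stationary, then $\dot\Delta\equiv-2\dot b$ and $\dot\Delta(m_*)=3\dot b$. So the direction is zero. The velocities of these $\ell+2$ eigenvalues therefore form a basis of linear functionals on invariant directions.

It follows that we may prescribe $x_c$ at all other eigenvalues, and choose it at these $\ell+2$ so that $X$ is orthogonal to the invariant directions. Since $X$ is itself invariant, averaging gives $X\perp S_G$. We prescribe
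$$x(\mu_k)=(-1)^k\Delta'(\mu_k),\qquad x(\hat m)=1,$$
where $\hat m$ is the largest root of $\Delta-b$. The remaining free values are set to zero.

**Positivity.** By (11), a flex $H$ is the velocity of the curve $M_t$ on which $\omega=t\dot\omega$ and the other coordinates are fixed. By (8) and (11), each $T_{vv}$ changes by $O(t^2)$. The average change is $t^2Z+O(t^3)$, where
$$Z(z)=-\frac{\phi(z)}{10}\sum_k\frac{r_k|\dot\omega_k|^2}{z-\mu_k},\qquad Z(\mu_k)=(-1)^k\frac b{10}|\dot\omega_k|^2 .$$
Here $|\dot\omega_k|^2$ is the sum of squares over the 15 edges. The diagonal cofactors of $\Delta I-bA$ are all equal. Therefore
$$\det T_t=\det\big((\Delta+t^2Z)I-bA\big)+O(t^3).\tag{13}$$

Take $f_c$ linear with slope $x_c$. By (9), $\Phi$ is the sum of a contribution from $\phi^5$ and one from $\det T$. The latter is a combination of sums of nearby roots, so it is smooth in the coefficients of $\det T$.

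Along $M_t$ the first contribution is constant. By (6) and (13), $Q_X(H)$ thus equals the derivative of the second contribution in the invariant direction $(\dot\Delta,\dot b)=(Z,0)$. In that direction the two derivatives cancel, because $X$ is a stress. With (12) we obtain
$$Q_X(H)=-5\sum_kx(\mu_k)\Big(-\frac{Z(\mu_k)}{\Delta'(\mu_k)}\Big)=\frac b2\sum_k|\dot\omega_k|^2 .$$
This is positive for $H\ne0$.

**The remaining vertices.** Let $\hat P$ be the spectral projection at $\hat m$. We claim that all its $2\times2$ principal submatrices are positive definite. Equivalently, evaluation at two distinct vertices gives independent functionals on the eigenspace.

By (10), $\hat m$ exceeds every $\mu_k$. So the value of an eigenvector at an interior vertex is a combination, with positive coefficients, of its values at the two ends of the path. If the two vertices do not lie on a common path, their combinations have different supports, and Lemma 3(ii) proves the claim.

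If they lie on a common path, endpoints included, an eigenvector that vanishes at both also vanishes between them, by interlacing. The three-term recurrence then makes it vanish on the whole path. So the two values determine the two end values, which are independent by Lemma 3(ii). This proves the claim.

For the full graph $G$, take $M_0\oplus\eta I$ with $\eta$ slightly below $\hat m$. The matrix $X\oplus0$ is a stress because the subdivision is induced. A flex has zero outer block. It consists of a flex $H$ of $M_0$ and, for each outer vertex $u$, a column $y_u$ with at most two nonzero entries. On such a flex, $Q_{X\oplus 0}$ equals
$$Q_X(H)+\sum_uy_u^\top X(M_0-\eta I)^{-1}y_u .$$
As $\eta\uparrow\hat m$, we have $X(M_0-\eta I)^{-1}=\hat P/(\hat m-\eta)+O(1)$. So the form is positive definite for $\eta$ close to $\hat m$. Lemma 2 and Theorem 1 show that $G$ is unsafe.

**Grids.** Draw the Petersen graph in $\mathbb Z^3$ with lattice paths that meet only at common endpoints. Magnify the drawing by a large even factor $k$. The path lengths now differ by even numbers of size $O(k)$.

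On each path choose one magnified unit segment. In its middle third, insert rectangular detours of width 3, spaced 3 apart and of depth at most $k/4$. These can add any even length up to a constant times $k^2$, so all lengths can be made equal.

The resulting subgraph is induced. Parallel runs are at distance at least 3, so an outside point has at most two neighbors in it. Every sufficiently large grid contains this drawing. ∎

### A.5 Proof of Theorem 3(b)

Take the 15 points and 35 lines of three-dimensional projective space over $\mathbb F_2$. Each line has three points, each point is on seven lines, and two points share exactly one line. The incidence matrix $N$ satisfies $NN^\top=6I+\mathbf 1\mathbf 1^\top$.

Join all points to each other, and join each line to its three points. This graph is chordal, since the points form a clique and the lines an independent set. Let
$$M_0=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix},\qquad X=\begin{pmatrix}0&\bar N\\\bar N^\top&0\end{pmatrix},$$
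where $\bar N$ is the non-incidence matrix. The eigenvalues of $M_0$ are $\pm\rho$, $\pm\sigma$ and $0$, with $\rho=\sqrt{21}$ and $\sigma=\sqrt6$. On their eigenspaces, $X$ equals $\pm4\rho$, $\mp\sigma$ and $0$. Since $X$ vanishes on the pattern, it is a stress.

Let $H=\begin{pmatrix}Y&Z\\Z^\top&D\end{pmatrix}$ be a flex. We use the eigenspaces in turn.

*Eigenvalue $0$.* The projection $P$ onto $\ker N$ has constant diagonal $4/7$. So $P\circ P$ has diagonal $16/49$ and off-diagonal row sums $12/49$, and is positive definite. As $D$ is diagonal and $PDP=0$, we get $D=0$.

*Eigenvalues $\pm\sigma$.* The eigenvectors are $(v,\pm N^\top v/\sigma)$ with $v\perp\mathbf 1$. Using both signs, the quadratic forms of $Y$ and of $ZN^\top+NZ^\top$ vanish on $\mathbf 1^\perp$. Hence, for some vectors $y$ and $u$,
$$Y=\mathbf 1y^\top+y\mathbf 1^\top,\qquad ZN^\top+NZ^\top=\mathbf 1u^\top+u\mathbf 1^\top .$$
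For distinct points $i,j$ on a line $l$, this says $Z_{il}+Z_{jl}=u_i+u_j$. The three pairs on $l$ give $Z_{il}=u_i$. The diagonal then gives $14u_i=2u_i$, so $Z=0$.

*Eigenvalues $\pm\rho$.* These give $y\perp\mathbf 1$.

Thus $H$ only couples the eigenvalues $\pm\rho$ to the eigenvalues $\pm\sigma$. The corresponding coefficients of $Q_X$ are
$$\frac{4\rho+\sigma}{\rho-\sigma}\qquad\text{and}\qquad\frac{4\rho-\sigma}{\rho+\sigma}.$$
Both are positive, so Lemma 2 and Theorem 1 apply. ∎

### A.6 Proof of Theorem 3(c)

**Proof strategy.** We build a strict local minimum that survives when the smallest data eigenvalue tends to zero. In that limit the excess loss (4) diverges.

**The critical point.** Let $q$ be the order of the plane. The graph is regular of degree $k=q+1$ and has $d=2(q^2+q+1)$ vertices. Its adjacency matrix $A$ has eigenvalues
$$(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(k,\sqrt q,-\sqrt q,-k).$$
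The first and last are simple, with unit eigenvectors whose entries are $\pm d^{-1/2}$. Put
$$M_0=2kI+\kappa A,\qquad m_c=2k+\kappa\alpha_c,\qquad\varepsilon=\frac1{m_1(d-1-k)}\asymp q^{-3}.$$
The matrix $X=-\kappa\varepsilon(\mathbf 1\mathbf 1^\top-I-A)$ is a stress. Its values are $x_1=-\kappa/m_1$ and $x_c=\kappa\varepsilon(1+\alpha_c)$ for $c>1$.

With $p$ as in Proposition 1, define
$$\tau_c=1+\kappa m_cx_c,\qquad g_c=\tau_c^{1/p}m_c^{-\kappa},\qquad f_c(t)=\tfrac1p(g_ct^\kappa)^p-\kappa\log t .$$
Then $\tau_1=0$ and $\tau_c=1+O(1/q)$ for $c>1$. Moreover,
$$f_c'(m_c)=x_c,\qquad f_c''(m_c)=\frac{p\tau_c-\kappa(\tau_c-1)}{m_c^2}.$$
The variances $m_c^\kappa$ decrease with $c$, and consecutive ratios exceed $1$ by at least a constant times $q^{-1/2}$. So $0=g_1<g_2<g_3<g_4$ for large $q$.

Let $\gamma^0$ list the $g_c$ with their multiplicities, in decreasing order. Near $M_0$, the function $\Phi$ of (6) is the case $\gamma=\gamma^0$ of
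$$\Phi_\gamma(M)=\sum_i\Big(\tfrac1p(\gamma_is_i)^p-\log s_i\Big).$$
For positive $\gamma$, this differs from $\Psi_\gamma$ by a constant.

**The second-order term.** The quadratic part of (6) is
$$\mathcal Q(H)=\tfrac12\sum_cf_c''(m_c)\|H_{cc}\|^2+\varepsilon\sum_{c<c'}\|H_{cc'}\|^2-\varepsilon d\sum_{c>1}\frac{\|H_{1c}\|^2}{k-\alpha_c}.$$
For $c>1$, the number $f_c''(m_c)$ is positive and of order $q^{-2}$. Both $f_1''(m_1)$ and $\varepsilon d/(k-\alpha_c)$ are $O(q^{-2})$. Also $\sum_c\|H_{1c}\|^2=|H\mathbf 1|^2/d$. Writing $w=\|H_{22}\|^2+\|H_{33}\|^2$, we get absolute constants $a_1,a_2>0$ such that, for large $q$,
$$\mathcal Q(H)\ge a_1q^{-2}w+a_1q^{-3}\|H\|^2-a_2q^{-4}|H\mathbf 1|^2.\tag{14}$$

It remains to bound $|H\mathbf 1|$ for $H\in S_G$. Let $Z=\frac12(AH+HA)$, so that $\|Z\|\le k\|H\|$. The sparsity of $H$ gives
$$H\mathbf 1=\operatorname{diag}(H)+\operatorname{diag}(Z).$$
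With $P=P_2+P_3$, split
$$Z=PZP+(P_1+P_4)Z+PZ(P_1+P_4).$$
The first term is $\sqrt q\,(H_{22}-H_{33})$ and has norm $\sqrt{qw}$. The rest consists of four rank-one matrices. Each has a diagonal of norm at most $\|Z\|/\sqrt d\le\|H\|$, because the eigenvectors involved have entries $\pm d^{-1/2}$. Hence
$$|H\mathbf 1|\le\sqrt{qw}+5\|H\|.$$
The negative term in (14) is therefore $O(q^{-3}w+q^{-4}\|H\|^2)$. So $\mathcal Q$ is positive definite on $S_G$ for all large $q$.

**The valley.** Fix such a $q$. There is a small ball $\mathcal U$ around $M_0$ in $S_G$, with closure consisting of positive definite matrices, such that
$$\Phi_{\gamma^0}(M_0)<\min_{\partial\mathcal U}\Phi_{\gamma^0}.$$
By continuity, the same inequality holds for all positive $\gamma$ near $\gamma^0$, and hence for $\Psi_\gamma$.

As $\gamma_d\to0$, the last summand of (4) tends to infinity uniformly on $\bar{\mathcal U}$. So a nonempty open set of these $\gamma$ has $\Psi_\gamma\ge D$ on $\bar{\mathcal U}$. Shrink this set so that $\gamma_d$ is bounded away from zero.

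Finally, replace $(\gamma,\Sigma)$ by $(t\gamma,\Sigma/t)$ with $t$ large. This preserves (4) and ensures $s_d<1<\gamma_d$, so Proposition 1 applies to both losses. As in A.2, there is a valley confined to the rescaled ball, and $L\ge L^*+D$ on it. ∎
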